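\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\mathrm{d}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}

\title[The hierarchical random energy model]{The entropy crisis of the hierarchical random energy model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Hierarchical Random Energy Model the two halves of each dyadic block of $N$ spins interact through independent Gaussian energies of variance $N^{1-\rho}$, with $\rho>0$. We prove that the entropy per site vanishes at a finite inverse temperature $\beta_c$ if and only if $\rho<1$. In this case the Gibbs weights at $\beta>\beta_c$ converge to a Poisson--Dirichlet distribution, and the entropy vanishes at $\beta_c$ with the exponent $\max\{1,\rho/(1-\rho)\}$, up to a subpolynomial factor when $\rho=1/2$. The proofs apply the interpolation method to the entropy. They rest on inequalities for Gaussian models whose $L^2$ metric is invariant under spin flips.
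\end{abstract}

\maketitle

\section{Introduction}

The interpolation method of Guerra and Toninelli \cite{GT} compares a disordered system with two independent subsystems. Boccagna and Gabrielli \cite{BG} pointed out that the comparison only needs a super-Pythagorean inequality between the $L^2$ metrics of the Hamiltonians (see also \cite{Ch}). They used it to obtain the thermodynamic limit of a Generalized Random Energy Model with infinitely many levels. The argument retains only the sign of the interpolation term, and so it gives no information on the phases of the limit. In this paper we analyze that term for another model built from infinitely many levels of random energies, which has no explicit solution, and we obtain its phase diagram and its critical exponent.

In Derrida's Random Energy Model \cite{D} the entropy per site vanishes at a positive temperature, below which a few configurations carry the Gibbs measure. This \emph{entropy crisis} is the mean field version of the ideal glass transition of Kauzmann \cite{Ka}. Whether it survives beyond mean field is a basic question in the theory of glasses. To address it, Castellana, Decelle, Franz, M\'ezard and Parisi \cite{CDFMP} introduced the \emph{Hierarchical Random Energy Model} (HREM) on the lattice of Dyson \cite{Dy}. A system of $N=2^k$ spins consists of two independent systems of $N/2$ spins, coupled by a Random Energy Model of variance $N^{1-\rho}$. For $\rho>0$ the coupling is subextensive, so the model is not of mean field type. Series expansions and numerical computations in \cite{CDFMP} indicate an entropy crisis for $0<\rho<1$. The singularity fitted there corresponds to an entropy of order $(\beta_c-\beta)^{1/(1-\rho)}$. The closest rigorous work is that of Castellana \cite{Ca}, who proved the existence of the thermodynamic limit, self-averaging, and positivity of the entropy at high temperature. To our knowledge, the existence of the transition has remained open.

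We prove that the entropy per site $s(\beta)$ vanishes at a finite $\beta_c$ when $0<\rho<1$, and is always positive when $\rho\geq1$. For $0<\rho<1$ and $\beta>\beta_c$ the total entropy is bounded in the volume, and the Gibbs weights converge to the Poisson--Dirichlet distribution of parameter $\beta_c/\beta$. As $\beta\uparrow\beta_c$ we find, up to multiplicative constants,
\[
s(\beta)\asymp
\begin{cases}
\beta_c-\beta\,, & 0<\rho<1/2\,,\\
(\beta_c-\beta)^{\rho/(1-\rho)}\,, & 1/2<\rho<1\,.
\end{cases}
\]
In the first regime the specific heat jumps, as it does in mean field. In the second the transition is smoother and the exponent is not classical. In both regimes the exponent differs from the numerical fit. At $\rho=1/2$ we show that the exponent is $1$, but we do not determine the corrections to the power law.

The main tool concerns Gaussian models whose metric is invariant under spin flips, a class that includes the Sherrington--Kirkpatrick and Edwards--Anderson models without external field. For these the expected number of configurations of weight at least $\ex^{-r}$ is a log-concave function of $r$. We deduce that the moments of the Gibbs weights are controlled by those of a Poisson--Dirichlet distribution, and that the specific heat is at most $S(S+2)$, where $S$ is the total entropy. The threshold $\rho=1/2$ can be read from this. A critical block of the HREM has entropy of order $N^{1-\rho}$, and when $\rho>1/2$ this is too small to allow a specific heat of order $N$. This is a form of the Harris criterion \cite{H,CCFS}.

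Some ingredients come from elsewhere. We use that the quenched free energy of a symmetric model is concave in the variances of the disorder. This is known, see \cite[Proposition 5.5]{CHI} and the works \cite{LR1,LR2} on long range spin glasses. We include the short proof of the case we need, and the idea of exploiting the log-concavity of the disorder given the replicas is theirs. The fractional moment bound is classical for random energy models, see for example \cite{GS}. Our recursion for the entropy resembles the depinning model of Derrida and Retaux \cite{DR}, but we use no result on that model.

\smallskip

The paper is organized as follows.

In Section 2 we prove the inequalities for the Gibbs weights of a general model with an invariant metric, and we follow the weights along an interpolation.

In Section 3 we define the HREM, state the two main results, Theorems \ref{crisis} and \ref{critical}, and prove them.

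The Appendix contains two elementary facts about densities on the line.

\section{The interpolation method for the entropy}

\subsection{Homogeneous metrics}

Let $X=(X_\sigma)$ be a centered Gaussian vector labeled by $\sigma\in\{-1,1\}^N$, $N\geq1$, with metric $d(\sigma,\tau)^2=\E(X_\sigma-X_\tau)^2$. We call $X$ \emph{homogeneous} if $d(\eta\sigma,\eta\tau)=d(\sigma,\tau)$ for all $\eta,\sigma,\tau$, where products are taken coordinatewise. Define
\[
w_\sigma=\frac{\ex^{X_\sigma}}{\sum_\tau \ex^{X_\tau}}\,,\qquad
\phi_\sigma=-\log w_\sigma=\log\sum_\tau \ex^{X_\tau-X_\sigma}\,.
\]
The law of the weights depends only on the metric. For a homogeneous vector it is therefore invariant under the maps $\sigma\mapsto\eta\sigma$.

We denote by $\langle\,\cdot\,\rangle$ the average over independent configurations sampled with the weights $w_\sigma$. We set $\bE=\E\langle\,\cdot\,\rangle$ and call $\bP$ the corresponding probability. We write $w$ and $\phi$ for $w_\sigma$ and $\phi_\sigma$ evaluated at a sampled configuration. The quantities of interest are
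\[
Q=\langle w\rangle\,,\qquad \Sigma=\langle\phi\rangle\,,\qquad q=\E Q\,,\qquad S=\E\Sigma\,,\qquad W=\bE(\phi-S)^2\,.
\]
Thus $q\in(0,1)$ is the probability that two replicas coincide, $\Sigma$ is the entropy of a sample and $S$ is the quenched entropy. For a homogeneous vector and any fixed configuration $o$ we have
\begin{equation}\label{fix}
\bE\,\psi(\phi)=2^N\,\E\left[w_o\,\psi(\phi_o)\right].
\end{equation}

Write $X_\sigma=(a_\sigma,z)$, where $z$ is a standard Gaussian vector with law $\gamma$. Every $\phi_\sigma$ is a convex function of $z$. By the Brascamp--Lieb inequality \cite{BL}, the probability measures proportional to $w_\sigma\,\de\gamma$ or to $w_\sigma w_\tau\,\de\gamma$ then satisfy
\begin{equation}\label{poin}
\mathrm{Var}(f)\leq \text{mean of }|\nabla f|^2\,.
\end{equation}

\subsection{The distribution of the Gibbs weights}

Let $\mathcal E$ be an exponential random variable of mean one, independent of everything else, and set $\xi=\phi+\mathcal E$. Then $\xi$ has mean $S+1$ and variance $W+1$.

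\begin{theorem}\label{weights}
If $X$ is homogeneous, then $\xi$ has a log-concave density and the following bounds hold.
\begin{enumerate}[\rm(a)]
\item $\bE\,w^{-u}\leq q/(q-u)$ for $0\leq u<q$, and $\bE\,w^{u}\geq q/(q+u)$ for $0\leq u\leq1$. Moreover $qS\leq1$.
\item $\bE\,w^{-u}\leq 1/(1-u(S+1))$ for $0\leq u<1/(S+1)$, and $W+1\leq(S+1)^2$.
\item $q\leq 8\,(W+1)^{-1/2}\exp\big(-c_0(S+1)/\sqrt{W+1}\,\big)$, where $c_0=(\log2)/16$.
\item $W\leq\max_{\sigma,\tau}d(\sigma,\tau)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{fix} the density of $\xi$ at $r>0$ is
\[
h(r)=\bE\left[\ex^{-(r-\phi)}\I(\phi\leq r)\right]=2^N\ex^{-r}\,\mathbb P(\phi_o\leq r)\,.
\]
A convex function of a Gaussian vector has a log-concave distribution function, by Pr\'ekopa's theorem \cite{Pr}. Hence $h$ is log-concave.

(a) The function $U=\log\sum_{\tau\neq o}\ex^{X_\tau-X_o}$ is also convex in $z$, so its distribution function $G$ is log-concave. The variable $\ex^{-\xi}$ has mean $q/2$, and its density at $x\in(0,1)$ is
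\[
2^N\,\mathbb P(w_o\geq x)=2^NG(y)\,,\qquad y=\log\frac{1-x}{x}\,.
\]
Let $B$ have the Beta distribution with parameters $(q,2-q)$. It has the same mean, and its density is proportional to $\ex^{(1-q)y}$. The logarithm of the ratio of the two densities is concave in $y$. Lemma A in the Appendix gives $\bE\,\psi(\ex^{-\xi})\leq\E\,\psi(B)$ for every convex $\psi$. For $u>-q$ we have
\[
(1+u)\,\bE\,\ex^{-u\xi}=\bE\,w^u\,,\qquad
(1+u)\,\E B^u=\frac{q}{q+u}\cdot\frac{\Gamma(1+q+u)}{\Gamma(1+q)\Gamma(1+u)}\,.
\]
If $u\leq0$, then $x^u$ is convex and the last fraction is at most $1$, since $\Gamma$ is log-convex. If $0\leq u\leq1$, then $x^u$ is concave and the fraction is at least $1$. This proves the two moment bounds. By Jensen's inequality $\ex^{uS}\leq q/(q-u)$ for $0<u<q$, and letting $u\downarrow0$ we get $qS\leq1$.

(b) Apply Lemma A to $h$ and to the exponential density of mean $S+1$, with the convex functions $\ex^{ur}$ and $r^2$.

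(c) Let $\varsigma=\sqrt{W+1}\geq1$. Lemma B in the Appendix gives
\[
q=2\int_0^\infty\ex^{-r}h(r)\,\de r\leq\frac4\varsigma\,\ex^{-c_0(S+1)/\varsigma}\int_0^\infty\ex^{-r+c_0r/\varsigma}\,\de r\,,
\]
and the last integral is at most $2$.

(d) We have $\nabla\phi_o=\sum_\tau w_\tau(a_\tau-a_o)$ and $|a_\tau-a_o|=d(\tau,o)$. The bound follows from \eqref{fix} and \eqref{poin}.
\end{proof}

\subsection{Adding independent energies}

Let $X$ be homogeneous and let $(g_\sigma)$ be i.i.d.\ standard Gaussian variables, independent of $X$. The vector $X^t=X+\sqrt t\,g$ is homogeneous for every $t\geq0$. We denote by $q(t)$, $S(t)$, $W(t)$ the quantities defined above for $X^t$. For a fixed $u\in(0,1]$ we also set
\[
P(t)=\E\log\sum_\sigma\ex^{X^t_\sigma}\,,\qquad \Lambda(t)=\log\bE\,\ex^{-u(\phi-S(t))}\,.
\]

\begin{lemma}\label{interp}
The following statements hold.
\begin{enumerate}[\rm(a)]
\item $P'=(1-q)/2$. The functions $q(t)$ and $\sqrt t\,(1-q(t))$ are nondecreasing.
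\item $S'\geq-1/2$, \ $W'\geq1-14\,q\,(S+1)^2$ \ and \ $\Lambda'\geq-4q\,\ex^{uS}$.
\item If $w_\sigma$ are the weights of $X^0$ and $0<\theta\leq1$, then
\[
\frac12\int_0^tq(t')\,\de t'\geq\E\left[\frac{(1-\theta)t}{2}-\frac1\theta\log\sum_\sigma w_\sigma^\theta\right]_+.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The interpolation formula takes here the form $\frac{\de}{\de t}\E f(X^t)=\frac12\E\,\Delta f(X^t)$.

(a) The formula gives $P'=(1-q)/2$. In the variable $r=\sqrt t$ we have
\[
\frac{\de P}{\de r}=r(1-q)\,,\qquad
\frac{\de^2P}{\de r^2}=\frac12\sum_{\sigma\neq\tau}\E\left[w_\sigma w_\tau(g_\sigma-g_\tau)^2\right]\geq0\,.
\]
Hence $r(1-q)$ is nondecreasing. Fix $\sigma\neq\tau$. Multiplication by $\sigma\tau$ exchanges $\sigma$ and $\tau$ and preserves the joint law of $g$ and of the weights. So $g_\sigma-g_\tau$ has mean zero under the measure proportional to $w_\sigma w_\tau\,\de\gamma$, where $\gamma$ is now the law of $(z,g)$. By \eqref{poin} its second moment is at most $2$. We obtain $\de^2P/\de r^2\leq1-q$, that is $\de q/\de r\geq0$.

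(b) As a function of $X$, $\phi_\sigma$ satisfies $|\nabla\phi_\sigma|^2=1-2w_\sigma+Q$ and $\Delta\phi_\sigma=1-Q$. Taking $f=\sum_\sigma\ex^{-\phi_\sigma}\psi(\phi_\sigma)$ we get
\begin{equation}\label{gen}
2\,\frac{\de}{\de t}\,\bE\,\psi(\phi)=\bE\Big[\psi''-\psi'+Q\,(\psi''-3\psi'+2\psi)-2w\,(\psi''-2\psi'+\psi)\Big].
\end{equation}
For the functions $\psi$ used below, $f$ and its derivatives are bounded.

For $\psi(\phi)=\phi$, formula \eqref{gen} reads $2S'=-1+q+2\,\bE[(Q-w)\phi]$. Since $w=\ex^{-\phi}$ decreases with $\phi$, we have $\langle w\phi\rangle\leq Q\langle\phi\rangle$. Therefore $S'\geq-1/2$.

To compute $W'$ we can keep $S$ fixed, because $y=\phi-S$ has mean zero. With $\psi=y^2$ we find
\[
2W'=2+\bE\left[Q\,(2-6y+2y^2)\right]-2\,\bE\left[w\,(2-4y+y^2)\right].
\]
We use $2-6y+2y^2\geq-5/2$ and $2-4y+y^2\leq6+2y^2$. Also $y^2\leq\phi^2+S^2$ and $\bE[w\phi^2]\leq q\,\bE\phi^2$, so Theorem \ref{weights}(b) gives $\bE[wy^2]\leq3q(S+1)^2$. The bound on $W'$ follows.

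Finally let $L=\bE\,\ex^{-u\phi}$. From \eqref{gen} we get $2L'\geq uL-8q$, and $L\geq\ex^{-uS}$ by Jensen's inequality. Since $\Lambda=\log L+uS$ and $S'\geq-1/2$, we obtain the last bound.

(c) Let $Y=\E_g\log\sum_\sigma w_\sigma\ex^{\sqrt t\,g_\sigma}$, the average being over $g$ only. By (a) the left hand side in (c) equals $\E[t/2-Y]$. Jensen's inequality and the subadditivity of $x^\theta$ give
\[
Y\leq\frac1\theta\log\sum_\sigma w_\sigma^\theta+\frac{\theta t}{2}\,.
\]
The case $\theta=1$ shows that $t/2-Y\geq0$, and the claim follows.
\end{proof}

\section{The Hierarchical Random Energy Model}

\subsection{The model and the results}

Fix $\rho>0$, the parameter called $\sigma$ in \cite{CDFMP}, and set
\[
\lambda=2^{1-\rho}\,,\qquad v_k=\lambda^k\,,\qquad \kappa=\frac1{2^\rho-1}\,.
\]
Note that $\sum_{j>k}2^{k-j}v_j=\kappa v_k$. The energies $H_0(\pm1)$ of a single spin are two independent standard Gaussian variables. For $k\geq1$ a configuration of $N=2^k$ spins is a pair $\sigma=(\sigma',\sigma'')$ of configurations of $2^{k-1}$ spins, and
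\[
H_k(\sigma)=H'_{k-1}(\sigma')+H''_{k-1}(\sigma'')+\ve_k(\sigma)\,.
\]
Here $H'_{k-1}$ and $H''_{k-1}$ are independent copies of $H_{k-1}$. The $\ve_k(\sigma)$ are i.i.d.\ centered Gaussian variables of variance $v_k$, independent of the two copies. The metric of $H_k$ satisfies the super-Pythagorean relation of \cite{BG}, with an explicit excess:
\[
d_k(\sigma,\tau)^2=d_{k-1}(\sigma',\tau')^2+d_{k-1}(\sigma'',\tau'')^2+2v_k\,\I(\sigma\neq\tau)\,.
\]
In particular $H_k$ is homogeneous and $d_k^2\leq2(1+\kappa)2^k$.

We attach an index $k$ to the quantities of Section 2 computed for $X=-\beta H_k$, and we write
\[
V_k=\beta^2v_k\,,\qquad P_k(\beta)=\E\log\sum_\sigma\ex^{-\beta H_k(\sigma)}\,.
\]
The quenched entropy is $S_k=P_k-\beta P_k'$. We check in the next subsection that the limits
\[
p(\beta)=\lim_{k\to\infty}2^{-k}P_k(\beta)\,,\qquad s(\beta)=\lim_{k\to\infty}2^{-k}S_k(\beta)=p(\beta)-\beta p'(\beta)
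\]
exist. From now on $c$ and $C$ denote positive constants that depend only on $\rho$ and may change from line to line.

\begin{theorem}\label{crisis}
If $\rho\geq1$, then $s(\beta)>0$ for all $\beta\geq0$. If $0<\rho<1$, there exists $\beta_c\in(0,\infty)$ with the following properties.
\begin{enumerate}[\rm(i)]
\item $s(\beta)>0$ for $\beta<\beta_c$, and $s(\beta)=0$ for $\beta\geq\beta_c$.
\item $cN^{1-\rho}\leq S_k(\beta_c)+1\leq CN^{1-\rho}$, where $N=2^k$.
\item For $\beta>\beta_c$ we have $q_k\to1-\beta_c/\beta$ and $\limsup_kS_k\leq\beta/(\beta-\beta_c)$. The Gibbs weights, arranged in decreasing order, converge in finite dimensional distributions to the Poisson--Dirichlet law $\mathrm{PD}(\beta_c/\beta,0)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{critical}
Let $0<\rho<1$.
\begin{enumerate}[\rm(i)]
\item If $\rho<1/2$, the restriction of $p$ to $[0,\beta_c]$ is $C^\infty$ and $p''(\beta_c-)>0$. Hence $s(\beta_c-\delta)\sim\beta_c\,p''(\beta_c-)\,\delta$ as $\delta\downarrow0$, and the specific heat $\beta^2p''$ jumps to zero at $\beta_c$.
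\item If $\rho=1/2$, then for all small $\delta>0$
\[
\delta\,\ex^{-C\sqrt{\log(1/\delta)}}\leq s(\beta_c-\delta)\leq C\delta\,.
\]
\item If $\rho>1/2$, then for all small $\delta>0$
\[
c\,\delta^{\rho/(1-\rho)}\leq s(\beta_c-\delta)\leq C\,\delta^{\rho/(1-\rho)}\,.
\]
\end{enumerate}
\end{theorem}

\subsection{Splitting the system}

Fix $k\geq1$. We apply Lemma \ref{interp} to $X=-\beta(H'_{k-1}+H''_{k-1})$ with $0\leq t\leq V_k$. At $t=V_k$ we have the full system. At $t=0$ the two halves are independent under $\bP$, so $P$, $S$, $W$ and $\Lambda$ take twice their values at level $k-1$. Parts (a) and (b) of the lemma give
\begin{gather}
P_k=2P_{k-1}+\frac{V_k}{2}-D_k\,,\qquad 0\leq D_k:=\frac12\int_0^{V_k}q(t)\,\de t\leq\frac{V_kq_k}{2}\,,\label{Prec}\\
S(t)\leq S_k+\frac{V_k}{2}\,,\qquad S_k\geq2S_{k-1}-\frac{V_k}{2}\,.\label{Srec}
\end{gather}
By \eqref{Prec} the sequence $2^{-k}P_k$ increases to a finite limit $p$, and
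\begin{equation}\label{series}
2^kp(\beta)=P_k(\beta)+\frac{\kappa V_k}{2}-\sum_{j>k}2^{k-j}D_j(\beta)\,.
\end{equation}
The thermal variance of the energy is bounded by the total variance of $\phi$:
\begin{equation}\label{heat}
-\beta S_k'=\beta^2P_k''=\bE_k(\phi-\Sigma_k)^2\leq W_k\,.
\end{equation}
Theorem \ref{weights}(d) now gives $0\leq P_k''\leq C2^k$. So $p$ is $C^1$ and the derivatives converge. The limit $s$ therefore exists and is continuous, nonnegative and nonincreasing, with $s(0)=\log2$. Iterating \eqref{Srec} we get
\begin{equation}\label{slow}
2^ks(\beta)\geq S_k(\beta)-\frac{\kappa V_k}{2}\,.
\end{equation}
Combining \eqref{heat} with Theorem \ref{weights}(b) and integrating, we get
\begin{equation}\label{window}
\frac1{S_k(b)+1}\geq\frac1{S_k(\beta)+1}-\log\frac\beta b\,,\qquad 0<b<\beta\,.
\end{equation}

Next we draw two consequences from Lemma \ref{interp}(c). The choice $\theta=1-u$, together with \eqref{Prec} and Jensen's inequality, gives
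\begin{equation}\label{qrec}
q_k\geq u-\frac8{V_k}\log\bE_{k-1}\,w^{-u}\,,\qquad 0<u\leq\frac12\,.
\end{equation}
For the second one, consider a fixed Hamiltonian with partition function $Z(\beta)$ and entropy $\Sigma(\beta)$. The function $\Sigma$ is nonincreasing and $(\beta^{-1}\log Z)'=-\Sigma/\beta^2$. For $\theta=b/\beta<1$ the weights at inverse temperature $\beta$ thus satisfy
\[
\frac1\theta\log\sum_\sigma w_\sigma^\theta=\beta\int_b^\beta\frac{\Sigma(b')}{b'^2}\,\de b'\leq\frac{\beta-b}{b}\,\Sigma(b)\,.
\]
Let $\Sigma'_{k-1}$ and $\Sigma''_{k-1}$ be the entropies of the two uncoupled halves. For $0<\alpha\leq1$ and $0<b<\beta$ we obtain
\begin{equation}\label{twotemp}
\frac12\int_0^{\alpha V_k}q(t)\,\de t\geq\frac{\beta-b}{b}\;\E\left[\frac{\alpha\,b\beta\,v_k}{2}-\Sigma'_{k-1}(b)-\Sigma''_{k-1}(b)\right]_+,
\end{equation}
where the left hand side is computed at $\beta$.

Finally, $Q=Z(2\beta)/Z(\beta)^2$ is nondecreasing in $\beta$ for a fixed Hamiltonian, because $\log Z$ is convex.

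\subsection{The entropy crisis}

The first step is a criterion for freezing that can be checked in finite volume.

\begin{lemma}\label{criterion}
Let $0<\rho<1$. There is $A=A(\rho)<\infty$ such that, if $V_kq_k(\beta)\geq A$ for some $k\geq0$, then $S_j(\beta)=o(v_j)$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Set
\[
\vartheta=\lambda^{-1/4}<1\,,\qquad A=\frac{16}{\vartheta-\vartheta^2}\log\frac1{1-\vartheta}\,,\qquad r_j=\frac{q_k}{2}\,\vartheta^{2(j-k)}\quad(j\geq k)\,.
\]
Then $r_j\leq1/2$ and $V_jr_j\geq A/2$. We show by induction that $q_j\geq r_j$. This holds for $j=k$. If it holds for $j$, take $u=\vartheta r_j$. Theorem \ref{weights}(a) gives $\bE_j\,w^{-u}\leq1/(1-\vartheta)$, and by \eqref{qrec}
\[
q_{j+1}\geq\vartheta r_j-\frac8{V_{j+1}}\log\frac1{1-\vartheta}\geq\vartheta r_j-(\vartheta-\vartheta^2)r_j=r_{j+1}\,.
\]
Using Theorem \ref{weights}(a) again, $S_j\leq1/r_j=O(\lambda^{j/2})$.
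\end{proof}

\begin{proof}[Proof of Theorem \ref{crisis}, except for (iii)]
Let $\rho\geq1$, so that $v_k\leq1$. Suppose that $s$ has a zero, and let $\beta>0$ be the smallest one. By \eqref{slow} the sequence $S_k(\beta)$ is bounded. By \eqref{window} the sequence $S_k(b)$ is then bounded for some $b<\beta$. Hence $s(b)=0$, a contradiction.

Now let $0<\rho<1$. Each $V_kq_k$ is continuous and nondecreasing in $\beta$, and $V_0q_0\geq\beta^2/2$. The set of $\beta\geq0$ such that $V_kq_k\leq A$ for all $k$ is therefore a compact interval $[0,\beta_*]$. By Lemma \ref{criterion}, $s(\beta)=0$ for $\beta>\beta_*$. So $s$ has a smallest zero $\beta_c\in(0,\beta_*]$, and (i) holds.

We claim that $\beta_c=\beta_*$. On $[0,\beta_*]$ we have $0\leq D_j\leq A/2$ for all $j$, and \eqref{series} gives
\begin{equation}\label{orderone}
0\leq P_k(\beta)+\frac{\kappa\beta^2v_k}{2}-2^kp(\beta)\leq\frac A2\,.
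\end{equation}
The function $p$ is linear for $\beta\geq\beta_c$, because $s$ vanishes there, and $P_k$ is convex. Let $h=(\beta_*-\beta_c)/2$. The second difference of \eqref{orderone} at the points $\beta_c$, $\beta_c+h$, $\beta_*$ gives $\kappa v_kh^2\leq A$. Since $v_k\to\infty$, we must have $h=0$.

For $0<\beta\leq\beta_c$, apply \eqref{qrec} at level $k+1$ with $u=1/(2S_k+2)$. By Theorem \ref{weights}(b) we have $\bE_k\,w^{-u}\leq2$, so
\[
A\geq V_{k+1}q_{k+1}\geq\frac{V_{k+1}}{2(S_k+1)}-8\log2\,.
\]
We have shown that
\begin{equation}\label{sub}
D_{k+1}\leq\frac A2\quad\text{and}\quad S_k+1\geq cV_k\,,\qquad\text{for all }\beta\leq\beta_c\text{ and }k\geq0\,.
\end{equation}
This gives the lower bound in (ii). The upper bound is \eqref{slow} at $\beta_c$.
\end{proof}

\subsection{The frozen phase}

\begin{proof}[Proof of Theorem \ref{crisis}(iii)]
Fix $\beta>\beta_c$ and set $m=\beta_c/\beta$. Since $\beta_c=\beta_*$, Lemma \ref{criterion} gives $S_k(b)=o(v_k)$ for every $b>\beta_c$. In \eqref{twotemp} we drop the positive part, let $k\to\infty$ and then $b\downarrow\beta_c$. The result is
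\begin{equation}\label{frac}
\limsup_{k\to\infty}\frac1{V_k}\int_0^{\alpha V_k}(1-q(t))\,\de t\leq\alpha m\,,\qquad0<\alpha\leq1\,.
\end{equation}
Since $q(t)\leq q_k$, the case $\alpha=1$ gives $\liminf_kq_k\geq1-m$.

For the opposite bound, part (ii) and dominated convergence give
\[
\frac{P_k(\beta_c)}{\beta_c}-\frac{P_k(\beta)}{\beta}=\int_{\beta_c}^\beta\frac{S_k(b)}{b^2}\,\de b=o(v_k)\,.
\]
By \eqref{Prec} and \eqref{sub} we have $P_k(\beta_c)-2P_{k-1}(\beta_c)=\beta_c^2v_k/2+O(1)$. Hence
\[
\frac1{V_k}\int_0^{V_k}(1-q(t))\,\de t=\frac{2\left(P_k(\beta)-2P_{k-1}(\beta)\right)}{V_k}\longrightarrow m\,.
\]
Together with \eqref{frac}, this shows that for $\alpha<1$ the average of $1-q(t)$ over $[\alpha V_k,V_k]$ is at least $m-o(1)$. On this interval $1-q(t)\leq\alpha^{-1/2}(1-q_k)$ by Lemma \ref{interp}(a). Letting $\alpha\uparrow1$ we conclude that $q_k\to1-m$. The bound on the entropy follows from $q_kS_k\leq1$.

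It remains to identify the weights, which we do through the identities of Ghirlanda and Guerra \cite{GG}. Write $-\beta\ve_k=\sqrt{V_k}\,g$. By homogeneity and \eqref{poin}, the variable $g_{\sigma^1}$ has variance at most $1$ under $\bP_k$. Its mean is $\sqrt{V_k}\,(1-q_k)$. Let $f$ be the indicator of the event that equality of the replicas $\sigma^1,\dots,\sigma^n$ induces a given partition of $\{1,\dots,n\}$. Let $n_1$ be the size of the block containing $1$. Gaussian integration by parts gives
\[
\bE_k[f\,g_{\sigma^1}]=\sqrt{V_k}\;\bE_k\Big[f\,\big(n_1-n\,\I(\sigma^{n+1}=\sigma^1)\big)\Big].
\]
Therefore
\[
\bE_k\left[f\,\I(\sigma^{n+1}=\sigma^1)\right]=\frac{n_1-m}{n}\,\bE_kf+o(1)\,,
\]
and by symmetry the same holds for the other blocks. By induction on $n$, the random partition converges to the Chinese restaurant partition with parameters $(m,0)$, whose ranked frequencies have law $\mathrm{PD}(m,0)$, see \cite[Chapter 3]{Pi}. The nonincreasing nonnegative sequences of sum at most one form a compact space in the product topology. On this space the power sums of degree at least two are continuous and separate points. Their joint moments are probabilities of events for the partition, so the ranked weights converge in law.
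\end{proof}

\subsection{The critical behavior}

\subsubsection{The classical regime}

\begin{proof}[Proof of Theorem \ref{critical}(i)]
At $\beta_c$ we have $W_k\leq C2^k$ by Theorem \ref{weights}(d), and $S_k+1\geq cv_k$ by \eqref{sub}. Theorem \ref{weights}(c) gives
\[
q_k(\beta_c)\leq8\exp\big(-c\,2^{(1/2-\rho)k}\big)\,.
\]
Let $Q(\beta,v)$ be the value of $Q$ when the variance $v_k$ of the last level is replaced by $v\leq v_k$. Then
\[
D_k(\beta)=\frac{\beta^2}{2}\int_0^{v_k}\E\,Q(\beta,v)\,\de v\,,
\]
and monotonicity in both variables gives $\E\,Q(\beta,v)\leq q_k(\beta_c)$ for $\beta\leq\beta_c$.

Let $H^*$ be the largest absolute value of the corresponding Hamiltonian. The derivatives of $\log Q=\log Z(2\beta)-2\log Z(\beta)$ are combinations of cumulants of the energy, so $|\partial_\beta^nQ|\leq C_nQ\,(1+H^*)^n$. Since $H^*$ is the maximum modulus of $2^N$ Gaussian variables of variance at most $CN$, we have $\E(1+H^*)^{2n}\leq C_n2^{2kn}$. The Cauchy--Schwarz inequality and $Q\leq1$ now give
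\[
\sup_{0\leq\beta\leq\beta_c}\big|D_k^{(n)}(\beta)\big|\leq C_n\,v_k\,2^{kn}\exp\big(-c\,2^{(1/2-\rho)k}\big)\,.
\]
The series \eqref{series} can therefore be differentiated any number of times on $[0,\beta_c]$. Since $P_k''\geq0$, we get $2^kp''\geq\kappa v_k-o(1)$ uniformly on this interval, and the right hand side is positive for large $k$. The remaining statements follow from $s'=-\beta p''$.
\end{proof}

\subsubsection{The upper bound}

\begin{proof}[Proof of the upper bounds in Theorem \ref{critical}(ii) and (iii)]
By Theorem \ref{crisis}(ii) and \eqref{window}, there is $c_1>0$ such that $S_k(b)\leq Cv_k$ for $b\geq\beta_c-c_1/v_k$. Given a small $\delta$, let $k$ be the largest integer with $2\delta\leq c_1/v_k$. Then $v_k$ is of order $1/\delta$. Set $b_1=\beta_c-2\delta$ and $b_2=\beta_c-\delta$. By \eqref{orderone},
\[
2^k\int_{b_1}^{b_2}\frac{s(b)}{b^2}\,\de b=2^k\left(\frac{p(b_1)}{b_1}-\frac{p(b_2)}{b_2}\right)\leq\int_{b_1}^{b_2}\frac{S_k(b)}{b^2}\,\de b+\frac A{2b_2}\leq C\,.
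\]
Since $s$ is nonincreasing, $s(\beta_c-\delta)\leq C2^{-k}/\delta\leq C\delta^{\rho/(1-\rho)}$.
\end{proof}

\subsubsection{The lower bound}

From now on $1/2\leq\rho<1$. We say that $b\in[\beta_c/2,\beta_c]$ is \emph{$n$-critical} if
\[
S_j(b)\leq\kappa\beta_c^2v_j\qquad\text{for all }j\leq n\,.
\]
If $b$ is $n$-critical, so is every point of $[b,\beta_c]$. If it is not, \eqref{slow} gives
\begin{equation}\label{exit}
s(b)\geq c\,2^{-\rho n}\,.
\end{equation}
We must therefore bound the width of the set of $n$-critical points. We show in turn that at such a point $\phi$ has large fluctuations, that two replicas coincide with a large probability at some nearby level, and that the specific heat at that level is large. Put
\[
\ell_k=1\quad\text{if }\rho>1/2\,,\qquad\ell_k=\sqrt k\quad\text{if }\rho=1/2\,.
\]

\begin{lemma}\label{fluct}
There is $k_0\geq1$, depending only on $\rho$, such that at every $n$-critical point $W_j+1\geq c\,v_j^2/\ell_j$ for $k_0\leq j\leq n$.
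\end{lemma}

\begin{proof}
Choose $k_0$ so that $\beta_c^2v_{k_0}\geq4$. Then $V_j\geq1$ for $j\geq k_0$. Lemma \ref{interp} and \eqref{Srec} give
\[
W_j\geq2W_{j-1}+V_j-14\,V_jq_j\left(S_j+V_j/2+1\right)^2\,.
\]
In terms of $\omega_j=(W_j+1)/v_j^2$ this implies, for $k_0<j\leq n$,
\[
\omega_j\geq2^{2\rho-1}\omega_{j-1}-Cv_jq_j\,.
\]
By Theorem \ref{weights}(c) and \eqref{sub},
\[
v_jq_j\leq8\,\omega_j^{-1/2}\exp\big(-c\,\omega_j^{-1/2}\big)\leq C\omega_j^3\,.
\]
Hence $\omega_j+C_1\omega_j^3\geq2^{2\rho-1}\omega_{j-1}$ for a constant $C_1$.

Take $c_2\leq v_{k_0}^{-2}$, so that $\omega_{k_0}\geq c_2$. If $\rho>1/2$, we also require $C_1c_2^2\leq2^{2\rho-1}-1$. Then $\omega_{j-1}\geq c_2$ implies $\omega_j\geq c_2$. If $\rho=1/2$, we require $C_1c_2^2\leq1/2$. Then $\omega_{j-1}\geq c_2(j-1)^{-1/2}$ implies $\omega_j\geq c_2j^{-1/2}$, because $(1-1/j)^{-1/2}\geq1+1/(2j)$.
\end{proof}

\begin{lemma}\label{collide}
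For every large $k$ there is an integer $J\geq1$ with $J2^J\leq\ex^{C\ell_k}$ and with the following property. At every $(k+J)$-critical point,
\[
\max_{k<j\leq k+J}v_jq_j\geq\ex^{-C\ell_k}\,.
\]
\end{lemma}

\begin{proof}
Let $M=C_2\ell_k$, with $C_2\geq1$ to be fixed. Let $J$ be the least positive integer with $\lambda^J\geq(\kappa\beta_c^2+1)M$, so that $J2^J$ is bounded by a polynomial in $M$. Set $n=k+J$ and $u=M/v_n$. For large $k$ we have $u\leq1$.

Consider an $n$-critical point and the quantities $\Lambda_j=\log\bE_j\,\ex^{-u(\phi-S_j)}$. For $k<j\leq n$, Lemma \ref{interp} and \eqref{Srec} give
\[
\Lambda_j\geq2\Lambda_{j-1}-4V_jq_j\,\ex^{u(S_j+V_j/2)}\geq2\Lambda_{j-1}-C\ex^{CM}v_jq_j\,.
\]
Since $\phi\geq0$, we also have $\Lambda_n\leq uS_n\leq\kappa\beta_c^2M$. Therefore
\begin{equation}\label{laplace}
C\,2^J\ex^{CM}\max_{k<j\leq n}v_jq_j\geq2^J\Lambda_k-\kappa\beta_c^2M\,.
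\end{equation}

By Theorem \ref{weights}(b) and the choice of $J$, we have $u\sqrt{W_k+1}\leq u(S_k+1)\leq1$. Lemma B, applied to $\xi=\phi+\mathcal E$, gives
\[
\Lambda_k+u-\log(1+u)\geq\frac{u^2(W_k+1)}{192}\,.
\]
Now $u-\log(1+u)\leq u^2/2$, while $W_k+1\geq c\,v_k^2/\ell_k$ is large for large $k$ by Lemma \ref{fluct}. Using $\lambda^2\leq2$ we obtain
\[
2^J\Lambda_k\geq c\,2^Ju^2\,\frac{v_k^2}{\ell_k}=c\,\frac{2^J}{\lambda^{2J}}\,\frac{M^2}{\ell_k}\geq c\,C_2M\,,
\]
with $c$ independent of $C_2$. We fix $C_2$ so large that the right hand side of \eqref{laplace} is at least $M$, and the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{critical}(ii) and (iii)]
Let $\epsilon=\ex^{-C_3\ell_k}$, where $C_3$ is a large constant, at least as large as the one in Lemma \ref{collide}. Thus $\epsilon$ is as small as we wish, and $\epsilon^5v_k\to\infty$. For large $k$ set
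\[
b_k=\beta_c-\frac{2}{\epsilon^5v_k}\,,\qquad b_k'=\beta_c-\frac1{\epsilon^5v_k}\,,\qquad\eta=\frac{\beta_c^2}{32}\,.
\]
We claim that $b_k$ is not $(k+J)$-critical. Suppose that it is, and fix $b\in[b_k,b_k']$. By Lemma \ref{collide} there is $j\in(k,k+J]$ with $v_jq_j(b)\geq\epsilon$. Theorem \ref{weights}(a) with $u=1/(\epsilon v_j)$ gives, at inverse temperature $b$,
\begin{equation}\label{smallphi}
\bP_j(\phi\leq\eta v_j)\geq\bE_j\,\ex^{-u\phi}-\ex^{-\eta/\epsilon}\geq\frac{\epsilon^2}{1+\epsilon^2}-\ex^{-\eta/\epsilon}\geq\frac{\epsilon^2}{2}\,.
\end{equation}

On the other hand, few samples can have a small entropy at $b$, since they would freeze before $\beta_c$ at the next level. To see this, apply \eqref{twotemp} at level $j+1$ with $\beta=\beta_c$ and $\alpha=1$. We have $b\beta_cv_{j+1}/2\geq8\eta v_j$, and the two halves are independent. By \eqref{sub},
\[
\frac A2\geq D_{j+1}(\beta_c)\geq\frac{\beta_c-b}{b}\;4\eta v_j\;\mathbb P\big(\Sigma_j(b)\leq2\eta v_j\big)^2\,.
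\]
Since $(\beta_c-b)v_j\geq\epsilon^{-5}$, we get
\[
\mathbb P\big(\Sigma_j(b)\leq2\eta v_j\big)\leq C\epsilon^{5/2}\leq\frac{\epsilon^2}{4}\,.
\]
Comparing with \eqref{smallphi}, we see that $\Sigma_j-\phi\geq\eta v_j$ with $\bP_j$-probability at least $\epsilon^2/4$. By \eqref{heat} this implies $-S_j'(b)\geq c\,\epsilon^2v_k^2$.

The index $j$ may depend on $b$, but all the $S_j$ are nonincreasing and nonnegative. Summing over $j$ and integrating over $[b_k,b_k']$, we obtain
\[
c\,\epsilon^{-3}v_k\leq\sum_{j=k+1}^{k+J}S_j(b_k)\leq CJ\lambda^Jv_k\leq C\epsilon^{-1}v_k\,.
\]
The constants here do not depend on $C_3$, so this is false when $C_3$ is large. The claim is proved.

By \eqref{exit} and $2^J\leq1/\epsilon$, we conclude that for all large $k$
\[
s\big(\beta_c-2\,\ex^{5C_3\ell_k}/v_k\big)\geq c\,\ex^{-C_3\ell_k}\,2^{-\rho k}\,.
\]
Given a small $\delta$, take the smallest $k$ with $2\,\ex^{5C_3\ell_k}/v_k\leq\delta$ and use that $s$ is nonincreasing. If $\rho>1/2$, then $v_k\leq C/\delta$, and we obtain (iii). If $\rho=1/2$, then $k\leq C\log(1/\delta)$ and $2^{k/2}=v_k\leq\delta^{-1}\ex^{C\sqrt k}$, and we obtain (ii).
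\end{proof}

\begin{remark}
The proofs give no closed formula for $\beta_c$, but they characterize it by two finite volume criteria. By \eqref{slow}, we have $\beta<\beta_c$ if and only if $S_k>\kappa V_k/2$ for some $k$. By the proof of Theorem \ref{crisis}, we have $\beta>\beta_c$ if and only if $V_kq_k>A$ for some $k$.
\end{remark}

\section*{Appendix}

We prove here the two facts about densities on the line that were used above. The first is the cut criterion of Karlin and Novikoff \cite{KN}.

\begin{lemmaA}
Let $f$ and $g$ be probability densities on an open interval, with the same finite mean. Suppose that $\{f\geq g\}$ is an interval. Then $\int\psi f\leq\int\psi g$ for every convex function $\psi$.
\end{lemmaA}

\begin{proof}
If $f-g$ changes sign at most once, the equality of masses and means forces $f=g$ almost everywhere. Otherwise the endpoints $x_1<x_2$ of $\{f\geq g\}$ are interior points. Let $\chi$ be the affine function that agrees with $\psi$ at $x_1$ and $x_2$. Then $(\psi-\chi)(f-g)\leq0$ everywhere, and $\int\chi\,(f-g)=0$.
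\end{proof}

\begin{lemmaB}
Let $\xi$ have a log-concave density $h$, mean $a$ and variance $\varsigma^2$, and let $c_0=(\log2)/16$. Then
\[
h(r)\leq\frac2\varsigma\,\ex^{-c_0|r-a|/\varsigma}\,,\qquad
\log\E\,\ex^{-u(\xi-a)}\geq\frac{u^2\varsigma^2}{192}\quad\text{for }0\leq u\leq\frac1\varsigma\,.
\]
\end{lemmaB}

\begin{proof}
We may assume $a=0$ and $\varsigma=1$. Then $h\leq1$ and $h(0)\geq1/8$, see \cite[Lemma 5.5]{LV}. Since $\int h=1$, there is $r_0\in(0,16]$ with $h(r_0)\leq1/16\leq h(0)/2$. Log-concavity gives $h(r)\leq2^{-r/16}$ for $r\geq16$. The same argument applies on the negative axis, and for $|r|\leq16$ we use $h\leq1$. This proves the first bound.

From $h\leq1$ we also get $\mathbb P(|\xi|\geq1/4)\geq1/2$. The function $\ex^{-y}-1+y$ is nonnegative, and it is at least $y_0^2/3$ when $|y|\geq y_0$ and $0\leq y_0\leq1$. Taking $y_0=u/4$ we obtain $\E\,\ex^{-u\xi}\geq1+u^2/96$, which implies the second bound.
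\end{proof}

\end{document}
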